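# Online Node Classification with a Black-Box Offline Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the binary labels of $n$ nodes can be predicted online by calling the offline minimum cut algorithm. The benchmark is OPT, the best possible mistake bound over labelings that cost no more than the true one. We present a randomized polynomial-time algorithm that makes $O((\mathrm{OPT}+1)^5\log^6 n)$ expected mistakes against an oblivious adversary. The bound does not depend on the weights, and it holds for cut size, frontier size and every other submodular cost. We also prove that a nearly quadratic loss is unavoidable for algorithms that access the graph only through the offline algorithm. With polynomially many calls, such an algorithm can be forced to err on almost half of the nodes while $\mathrm{OPT}=O(\sqrt{n\log n})$. The graphs in this lower bound have two labeled vertices, some hidden vertices, and exponentially large weights.

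## 1 Introduction

In node classification we are given a partially labeled weighted graph, and we expect the true labeling to induce a light cut. With two labels, the offline algorithm of Blum and Chawla [2] finds the lightest labeling that agrees with the known labels. In the online problem the nodes arrive one at a time, and each label must be predicted before it is revealed.

Geri and Ozery [8] describe both problems. For the online one they analyze Brautbar's Majority algorithm [3], whose mistakes are bounded by the cut size or the frontier size plus the independence number, and they show that randomization can improve on it. Neither of their online algorithms uses the offline one. We ask how close to optimal a randomized online algorithm can get by using it.

Simply following the offline algorithm fails. Take a path whose ends are labeled $1$ and $-1$, with $n$ inner vertices and edge weights $n+1,\dots,2n+1$, starting at the positive end. Label all inner vertices $1$ and present them in that order. The minimum cut is wrong in every round. Yet only $n+1$ labelings are as light as the true one, so $\log_2(n+1)$ mistakes suffice.

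Let OPT be the best mistake bound over the labelings that cost no more than the true one, with no limit on computation. We prove two results for binary labels and an oblivious adversary.

- **A polynomial loss suffices (Theorem 1).** For every submodular cost, one polynomial-time algorithm makes $O((\mathrm{OPT}+1)^5\log^6 n)$ expected mistakes. It only evaluates the cost, and it knows neither OPT nor the cost of the true labeling.
- **A nearly quadratic loss is necessary for black-box algorithms (Theorem 2).** With polynomially many evaluations, $(\frac12-\eta)n$ expected mistakes can be forced for any fixed $\eta>0$, although $\mathrm{OPT}=O(\sqrt{n\log n})$. The cost here is the cut weight of a partially labeled graph with hidden vertices and exponentially large weights.

Optimal efficient prediction is known for trees [4]. For general graphs there are bounds in terms of the cut size [9] and the resistance-weighted cut size [5]. These quantities can be large even when only one labeling is as light as the true one. The closest algorithm to ours is that of Herbster, Pasteris and Ghosh [10], which uses the order structure of the exact minimum cuts [15]. We need such orders for cuts that are far from minimum.

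Black-box access has mostly been studied for arbitrary hypothesis classes. Attias, Hanneke and Ramaswami [1] obtain optimal bounds with $O(n^{d+1})$ consistency queries, where $d$ is the VC dimension. Wu [20] shows that for classes of size $N=2^{\lfloor n^\beta\rfloor}$, the best bound with polynomially many calls to an empirical risk minimizer is $\Theta(\sqrt{n\log N})$, although $O(\log N)$ is possible without this limit. In Theorem 1 the running time is polynomial for all $d$, and the mistake bound depends on $n$ only through logarithms.

Section 2 defines the model. Section 3 presents the algorithm, Section 4 proves the lower bound, and Section 5 lists what remains open.

## 2 The Node Classification Problem

### 2.1 Definition

Let $V$ be the set of $n\ge2$ vertices to be classified. We identify a labeling with the set $S\subseteq V$ of vertices labeled $1$. A *cost* is a function $F:2^V\to\mathbb R$ that is submodular:
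$$F(S\cup S')+F(S\cap S')\le F(S)+F(S').$$

Our main example is an undirected graph with nonnegative weights. Besides $V$, it may contain vertices that are labeled in advance, and *hidden* vertices that are never presented. Then $F(S)$ is the weight of the edges whose ends have different labels, minimized over the labels of the hidden vertices. This is submodular, because the cut weight is submodular and the property survives fixing labels and minimizing over labels.

The frontier size, which counts the vertices that have a differently labeled neighbor, is another example. It is a sum of submodular terms, one for each closed neighborhood.

In round $t$ the algorithm receives a new vertex $v_t\in V$, predicts its label, and then sees the true label. The adversary is oblivious: it fixes the true labeling $f$ and the order in advance, and the algorithm knows neither. We may assume that all of $V$ is presented.

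**Definition 1.** For a budget $c$, let $H(c)=\{S:F(S)\le c\}$. Let $\mathrm{OPT}(c)$ be the smallest worst-case number of mistakes, over all $f\in H(c)$ and all orders, of a deterministic algorithm that knows $F$ and $c$.

A set $Y$ is *shattered* by $H(c)$ if every subset of $Y$ equals $S\cap Y$ for some $S\in H(c)$. The VC dimension is the largest size of a shattered set. It is at most $\mathrm{OPT}(c)$, since a mistake can be forced on each vertex of a shattered set.

### 2.2 The Offline Algorithm as a Black Box

For a partial labeling $\sigma$, let $\mu(\sigma)$ be the minimum cost of a labeling that agrees with $\sigma$. We set $\mu(\sigma)=\infty$ if $\sigma$ gives some vertex both labels. The offline algorithm returns $\mu(\sigma)$ and the smallest set $S\subseteq V$ that attains it.

A *query* asks for one value $F(S)$. This is a call to the offline algorithm with all of $V$ labeled. Conversely, any call can be simulated with polynomially many queries and arithmetic operations, by submodular minimization [18]. We therefore count queries. In running times, an arithmetic operation or a random draw is one step.

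We consider two labels throughout. With three labels, the offline problem is the NP-hard multiterminal cut problem [7].

## 3 An Online Algorithm for Submodular Costs

### 3.1 Implications

The bounds for Majority involve independent sets of the input graph. We use independent sets of a different relation, which the offline algorithm can compute.

**Definition 2.** Let $\sigma$ be a partial labeling and $\theta\in\mathbb R$. We write $z\Rightarrow_{\sigma,\theta}x$ if every labeling that agrees with $\sigma$, costs at most $\theta$ and contains $z$ also contains $x$. An *antichain* is a set with no implication between distinct members.

This relation is reflexive and transitive. For $z\ne x$, it holds exactly when $\mu(\sigma,z=1,x=-1)>\theta$. Hence a fixed $\sigma$ gives at most $n^2$ different relations as $\theta$ varies, and we can list them in polynomial time. An antichain with at least two members contains no vertex labeled by $\sigma$.

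**Lemma 1.** Let $Y$ be an antichain of $\Rightarrow_{\sigma,\theta}$ with $|Y|\ge2$, and let $\delta=\theta-\mu(\sigma)$. For every $B\subseteq Y$ there is a labeling $S$ that agrees with $\sigma$ and satisfies $S\cap Y=B$ and $F(S)\le\mu(\sigma)+|Y|^2\delta$.

*Proof.* For a labeling $S$ that agrees with $\sigma$, call $F(S)-\mu(\sigma)\ge0$ its excess. By submodularity, the excess of a union or an intersection of such labelings is at most the sum of their excesses.

For distinct $z,x\in Y$, some such labeling $S_{z,x}$ has excess at most $\delta$, contains $z$ and omits $x$. The set $S_z=\bigcap_{x\in Y\setminus\{z\}}S_{z,x}$ meets $Y$ only in $z$ and has excess at most $(|Y|-1)\delta$. If $B\neq\emptyset$, take $\bigcup_{z\in B}S_z$. Otherwise take $S_z\cap S_{z'}$ for two distinct $z,z'\in Y$. □

To learn from implications we use Littlestone's Winnow algorithm [13]. If the labels are a disjunction of at most $p\ge1$ out of $M\ge2$ Boolean features, Winnow makes $O(p\log M)$ mistakes without knowing $p$.

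A partial labeling $\tau$ defines two *experts*. The positive expert runs Winnow with one feature for each vertex $z$ and each relation $\Rightarrow_{\tau,\theta}$. This feature is true on $x$ when $z\Rightarrow_{\tau,\theta}x$. The negative expert uses the features $x\Rightarrow_{\tau,\theta}z$ to learn which vertices are labeled $-1$. Each expert has at most $n^3$ features.

**Lemma 2.** Start the experts of $\tau$ after round $a$. Suppose that some labeling $S$ of cost at most $\theta$ agrees with $\tau$ and with the labels of rounds $a+1,\dots,b$. If the positive vertices of these rounds contain no antichain of $\Rightarrow_{\tau,\theta}$ of size $p+1$, where $p\ge1$, then the positive expert makes $O(p\log n)$ mistakes in these rounds. The same holds for the negative vertices and the negative expert.

*Proof.* Among the positive vertices of these rounds, choose a minimal set $Z$ such that each of them is implied by a member of $Z$. By transitivity $Z$ is an antichain, so $|Z|\le p$. Since $Z\subseteq S$, every vertex implied by a member of $Z$ lies in $S$, and is therefore not a negative vertex of these rounds. The labels are thus a disjunction of at most $p$ features. For the negative expert, reverse the implications and replace $S$ by its complement. □

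### 3.2 The Guessing Majority Algorithm

Let $\sigma_t$ denote the labels known at time $t$, that is, after round $t$. We will see that the experts of $\sigma_t$ predict well until a noticeable part of the remaining budget is spent. Since the weights are arbitrary, this may happen in every round.

To look further ahead, we guess labels for an antichain of vertices that have not arrived yet. Giving random labels to future points is an idea of Kakade and Kalai [11]. Here its purpose is to use up the whole budget, so that the true labels that follow add almost no cost.

**The Guessing Majority Algorithm**

*Input:* the set $V$ and query access to $F$.

1. Before the first round, make the following independent random choices.
   - Let $V_0=V$ and $J=\lceil3\log_2n\rceil$. For $j<J$, form $V_{j+1}$ by keeping each vertex of $V_j$ with probability $\frac12$.
   - Give each vertex $v$ the *priority* $3\ln n+E_v$, where $E_v$ is exponential with mean $1$.
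   - Draw a uniformly random labeling $y$ of $V$.
2. At each time $t=0,\dots,n-1$, start the two experts of $\sigma_t$.
3. At the same time, for each relation $\Rightarrow_{\sigma_t,\theta}$ and each $j\le J$, find an antichain $X\subseteq V_j$ of maximum total priority. If $|X|\ge2$, extend $\sigma_t$ by the labels of $y$ on $X$, and start the two experts of this extension.
4. Predict by a weighted majority of all the experts. After a mistake, halve the weight of each wrong expert whose weight is at least a quarter of the average weight.

We reserve $N=O(n^3\log n)$ experts in advance, each of weight $1$. An expert predicts $1$ until it is started. An antichain of maximum priority can be found in polynomial time [18], so the whole algorithm is polynomial.

Step 4 is the shifting version of Weighted Majority [14]. We recall its analysis.

**Lemma 3.** If some expert makes $m$ mistakes in a stretch of consecutive rounds, then the algorithm makes $O(m+\log n)$ mistakes in that stretch.

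*Proof.* Let $W$ be the total weight. Every weight is always at least $W/(8N)$. On a mistake, the wrong experts hold at least $W/2$, and those exempt from halving hold at most $W/4$. So $W$ drops to at most $7W/8$. If the algorithm makes $M$ mistakes in the stretch, comparing the given expert with the total yields $2^{-m}/(8N)\le(7/8)^M$. □

### 3.3 The Number of Mistakes

Fix $f$, the order, and a budget $c\ge F(f)$. Let $d$ be the maximum of $1$ and the VC dimension of $H(c)$, and put
$$s=20\,(d+\lceil\log_2n\rceil),\qquad \varepsilon_t=c-\mu(\sigma_t).$$
The *slack* $\varepsilon_t$ is nonnegative and nonincreasing. An *antichain at time $t$* means an antichain of $\Rightarrow_{\sigma_t,c}$. It is also an antichain at all earlier times.

Call a stretch of rounds *easy* if some expert makes $O(d\log n)$ mistakes in it, with the absolute constant of Lemma 2. A single round is easy. We first treat rounds over which the slack changes moderately.

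**Lemma 4.** If $a\le b$ and $\varepsilon_b>0$, then rounds $a+1,\dots,b$ can be divided into at most $2(d+1)^2\ln(\varepsilon_a/\varepsilon_b)+1$ easy stretches.

*Proof.* Let $\theta=\mu(\sigma_a)+\varepsilon_a/(d+1)^2$. By Lemma 1, an antichain of $\Rightarrow_{\sigma_a,\theta}$ of size $d+1$ would be shattered by $H(c)$. So there is no such antichain.

Let $t\le b$ be the last time with $\mu(\sigma_t)\le\theta$. By Lemma 2, rounds $a+1,\dots,t$ are easy. If $t<b$, we make round $t+1$ a separate stretch and start again from time $t+1$. In that case
$$\varepsilon_{t+1}<\varepsilon_a\left(1-\frac1{(d+1)^2}\right).$$
Hence we start again at most $(d+1)^2\ln(\varepsilon_a/\varepsilon_b)$ times. □

The next lemma is the main step. As long as the guessed set remains an antichain, it does not matter how far the slack falls.

**Lemma 5.** Fix $a\le b$ and a set $X$, independently of $y$. Suppose that $X$ is chosen in Step 3 at time $a$, that $|X|\ge s$, and that $X$ is an antichain at time $b$. With probability at least $1-n^{-5}$ over $y$, rounds $a+1,\dots,b$ can be divided into $O(d^2\log n)$ easy stretches.

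*Proof.* We have $\varepsilon_b>0$, since otherwise Lemma 1 would show that $X$ is shattered. Put $\gamma=n^2\varepsilon_b$. If $\varepsilon_a<(d+1)^2\gamma$, then Lemma 4 gives the claim.

Otherwise, let $t$ be the last time with $\varepsilon_t\ge(d+1)^2\gamma$, so that $a\le t<b$. Round $t+1$ is easy, and Lemma 4 divides rounds $t+2,\dots,b$ into $O(d^2\log n)$ easy stretches. We show that rounds $a+1,\dots,t$ form one easy stretch.

Let $M$ be a cheapest labeling that agrees with $\sigma_t$, chosen independently of $y$. Then
$$F(M)\le c-(d+1)^2\gamma. \tag{1}$$
Let $X'$ be the larger of $X\setminus M$ and $X\cap M$, and let $p=|X'|$, so $p\ge s/2\ge10d$. By Sauer's lemma [17], $H(c)$ induces at most $(ep/d)^d\le2^{p/2}$ labelings of $X'$. Therefore, except with probability $2^{-p/2}\le n^{-5}$,
$$\text{every labeling that agrees with }y\text{ on }X'\text{ costs more than }c. \tag{2}$$
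Assume (2), and let $\tau$ be $\sigma_a$ extended by $y$ on $X$. Then $\mu(\tau)>c$.

Lemma 1, applied to $X$ at time $b$, gives a labeling of cost at most $c+\gamma$ that agrees with $\sigma_b$ and with $y$ on $X$. Thus the first hypothesis of Lemma 2 holds for $\tau$ and $\theta=c+\gamma$.

It remains to bound the antichains. Let $Y$ be an antichain of $\Rightarrow_{\tau,\theta}$ of size $d+1$, and let $\delta=\theta-\mu(\tau)$, so $0\le\delta<\gamma$. By Lemma 1, for each $B\subseteq Y$ there is a labeling $S_B$ that agrees with $\tau$ and satisfies $S_B\cap Y=B$ and
$$F(S_B)\le c+\gamma+\big((d+1)^2-1\big)\delta\le c+(d+1)^2\gamma.$$
Together with (1), submodularity gives
$$F(S_B\cup M)+F(S_B\cap M)\le2c. \tag{3}$$

Suppose that $X'=X\setminus M$. Then $S_B\cup M$ agrees with $y$ on $X'$, so (2) and (3) give $S_B\cap M\in H(c)$. If $Y\subseteq M$, these sets shatter $Y$, which is impossible. So $M$ contains no antichain of size $d+1$. All positive vertices of rounds $a+1,\dots,t$ lie in $M$, and Lemma 2 applies to the positive expert.

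Suppose instead that $X'=X\cap M$. Then $S_B\cap M$ agrees with $y$ on $X'$, so $S_B\cup M\in H(c)$. If $Y$ is disjoint from $M$, these sets shatter $Y$, which is again impossible. Lemma 2 now applies to the negative expert. □

We still need guessed sets that remain antichains for a long time. The sets $V_j$ control their size, and the priorities make them stable. The stability argument is that of Kalai and Vempala [12].

Let $t^*$ be the first time at which there is no antichain of size $2s$. Note that $t^*\le n$, and that $t^*$ is not random.

**Lemma 6.** There is an event $\mathcal E$ of probability $1-O(n^{-2})$, determined by the sets $V_j$ and the priorities, with the following property. On $\mathcal E$, the times $0,\dots,t^*-1$ can be divided, without reference to $y$, into $\ell$ intervals $[a,b]$. For each interval, Step 3 chooses at time $a$ a set of size at least $s$ that is an antichain at time $b$. Moreover,
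$$\mathbb E[\ell\cdot\mathbf 1_{\mathcal E}]=O(s^2\log^2n).$$

*Proof.* Let $\alpha_t(j)$ be the size of a largest antichain in $V_j$ at time $t$. Let $\mathcal E$ be the event that the following hold:

1. $V_J$ is empty.
2. For all $t$ and all $j<J$, if $\alpha_t(j)\ge8s$ then $\alpha_t(j+1)\ge2s$.
3. Every $E_v$ is at most $3\ln n$.

Conditions 1 and 3 each fail with probability at most $n^{-2}$. By Hoeffding's inequality, fewer than $2s$ of $8s$ given vertices are kept with probability at most $e^{-s}\le n^{-20}$. A union bound over $t$ and $j$ handles condition 2.

Fix sets $V_j$ that satisfy conditions 1 and 2, and leave the priorities unconditioned. For $t<t^*$, let $j(t)$ be the largest $j$ with $\alpha_t(j)\ge2s$. Then $j(t)$ is nonincreasing and $\alpha_t(j(t))<8s$.

Let $X_t$ be the antichain of maximum priority in $V_{j(t)}$ at time $t$. It is unique with probability $1$, and Step 3 finds it. Under condition 3, any two priorities differ by a factor of at most $2$, so $|X_t|\ge s$. We divide the times into maximal intervals on which $(j(t),X_t)$ is constant. These intervals have the required property, and we now count them.

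Fix $j$. Let $\mathcal A_t$ be the family of antichains in $V_j$ at time $t$, and let $\Phi_t$ be the maximum priority of a member. Consider a time $t$ with $j(t)=j$, and a set $A\in\mathcal A_t\setminus\mathcal A_{t+1}$. Let $\Omega_A$ be the set of vectors $(E_v)$ for which $A$ is the unique maximizer in $\mathcal A_t$. Let $\Omega'_A$ be its translate by $1/(8s)$ in each coordinate of $A$. The exponential density gives
$$\Pr[\Omega'_A]=e^{-|A|/(8s)}\Pr[\Omega_A]\ge\Pr[\Omega_A]/e.$$

On $\Omega'_A$ the set $A$ is still the unique maximizer, so these translates are disjoint. On $\Omega'_A$ it also beats, by at least $1/(8s)$, every member of $\mathcal A_t$ that does not contain it. No member of $\mathcal A_{t+1}$ contains $A$, since that family is closed under subsets. Hence $\Phi_t-\Phi_{t+1}\ge1/(8s)$ on $\Omega'_A$. Summing over $A$,
$$\Pr[X_t\notin\mathcal A_{t+1}]\le8es\cdot\mathbb E[\Phi_t-\Phi_{t+1}].$$

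While $j(t)=j$, the set $X_t$ changes only when it stops being an antichain. The right side telescopes over these times, and $\mathbb E[\Phi_t]=O(s\log n)$ at the first of them. So each $j$ contributes $O(s^2\log n)$ intervals in expectation. There are $O(\log n)$ values of $j$. □

**Theorem 1.** Let $F$ be submodular, and let the true labeling $f$ and the order be fixed in advance. Let $d$ be the maximum of $1$ and the VC dimension of $H(F(f))$. The Guessing Majority algorithm runs in polynomial time, and its expected number of mistakes is
$$O\big(d^3(d+\log n)^2\log^4n\big).$$
In particular, it is $O\big((\mathrm{OPT}(F(f))+1)^5\log^6n\big)$.

*Proof.* Take $c=F(f)$. On $\mathcal E$, apply Lemma 5 to each of the at most $n$ intervals $[a,b]$ of Lemma 6, and treat round $b+1$ as a separate stretch. Except with total probability $O(n^{-2})$, this divides the first $t^*$ rounds into $O(\ell d^2\log n)$ easy stretches. By Lemma 3, each costs $O(d\log n)$ mistakes. The expected total is $O(s^2d^3\log^4n)$, and the exceptional event adds $O(1/n)$.

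For the rounds after $t^*$, apply Lemma 2 with $\tau=\sigma_{t^*}$, $\theta=c$, $S=f$ and $p=2s-1$. By Lemma 3, these rounds add $O(s\log n)$ mistakes. □

## 4 A Lower Bound for Black-Box Algorithms

An algorithm that is given $c$ and unlimited queries can learn $F$ and attain $\mathrm{OPT}(c)$. We now show that polynomially many queries cannot come close to this, even for cuts.

Hiding a set inside a truncated rank function is a known technique [19], as is nesting submodular functions at decreasing scales [6]. We hide the positive and the negative vertices in two separate functions. The budget is chosen so that a labeling that is far from constant must benefit from both hidden sets at once.

### 4.1 The Graph

Let $m\ge T\ge1$ be integers, and put $n=mT$ and $r=2m$. Take any order of $V$ and any labeling $f$. Divide the order into consecutive blocks $B_1,\dots,B_T$ of size $m$. Let $B_t^+$ and $B_t^-$ be the positive and negative vertices of $B_t$, and put
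$$R_t=B_t\cup\dots\cup B_T,\qquad w_t=(2r+1)^{T-t}.$$
Define $P^\pm_{T+1}=0$ and
$$P_t^\pm(S)=\min\Big\{\,w_t|S\cap R_t|,\ \ (r+1)w_t,\ \ rw_t+w_t|S\cap B_t^\mp|+P_{t+1}^\pm(S)\Big\}. \tag{4}$$
Finally, let
$$F_t(S)=P_t^+(S)+P_t^-(V\setminus S),\qquad c_t=2r\sum_{i=t}^Tw_i=(2r+1)w_t-1.$$

**Lemma 7.** There is an undirected graph whose cost is $F=2F_1+K$, where $K$ depends only on $m$ and $T$. Besides $V$, it has two labeled vertices and $4T$ hidden vertices. Its weights are nonnegative integers of $O(T\log(2m))$ bits.

*Proof.* Let $D_t(S)=\sum_{i<t}w_i\big(r+|S\cap B_i^-|\big)$. Unfolding (4) shows that $P_1^+$ is the minimum of the following $2T+1$ functions, listed in order:

- $D_t(S)+w_t|S\cap R_t|$, for $t=1,\dots,T$;
- $D_{T+1}(S)$;
- $D_t(S)+(r+1)w_t$, for $t=T,\dots,1$.

Call them $L_0,\dots,L_{2T}$. Each is affine in the indicators $x_v$ of $S$. For $v\in B_i$, the coefficient of $x_v$ begins with $w_1,\dots,w_i$. If $v$ is positive, it then drops to $0$. If $v$ is negative, it stays at $w_i$ for a while and then drops to $0$. In both cases it never increases.

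For $z\in\{0,1\}^{2T}$, put
$$q(x,z)=L_0(x)+\sum_{j=1}^{2T}z_j\big(L_j(x)-L_{j-1}(x)\big)+\Lambda\sum_{j=1}^{2T-1}z_{j+1}(1-z_j),$$
where $\Lambda$ is one more than twice the sum of the absolute values of the other coefficients. A minimizing $z$ is nonincreasing, so $\min_zq(x,z)=\min_jL_j(x)=P_1^+(S)$.

All quadratic coefficients of $q$ are nonpositive, so the standard conversion to a cut applies [16]. For binary $u,u'$ we have $-2uu'=\mathbf 1[u\ne u']-u-u'$. This turns each quadratic term of $2q$ into an edge and linear terms. Up to a constant, a linear term $\lambda u$ is an edge of weight $|\lambda|$. It goes to the vertex labeled $-1$ if $\lambda>0$, and to the vertex labeled $1$ otherwise. The variables $z_j$ become hidden vertices.

We treat $P_1^-(V\setminus S)$ in the same way, with the two labels exchanged. An edge between the two labeled vertices raises the additive constant to a value $K$ that is common to all orders and labelings. All weights are at most $(2r+1)^T$ times a polynomial in $m$. □

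**Lemma 8.** For $c=2c_1+K$, we have $f\in H(c)$ and $\mathrm{OPT}(c)\le8m$.

*Proof.* Choosing the third term of (4) at every level gives $F_1(f)\le c_1$.

Suppose that $F_t(S)\le c_t$, and that both $S\cap R_t$ and $R_t\setminus S$ have more than $r$ vertices. Then $P_t^+(S)$ and $P_t^-(V\setminus S)$ are each at least $rw_t$. Their sum is less than $(2r+1)w_t$, so each is less than $(r+1)w_t$. Both minima are therefore attained at the third term, with $S\cap B_t^-=\emptyset$ and $B_t^+\subseteq S$. It follows that $S$ agrees with $f$ on $B_t$, and that $F_{t+1}(S)\le c_t-2rw_t=c_{t+1}$.

Now take $S\in H(c)$ and apply this for $t=1,2,\dots$. Since $|R_T|\le r$, we reach a level $t\le T$ where $S$ agrees with $f$ outside $R_t$ and is constant on $R_t$ with at most $r$ exceptions. So every member of $H(c)$ is within Hamming distance $r$ of one of $2T$ fixed labelings. Weighted Majority over these labelings makes at most $2.41(r+\log_2(2T))\le8m$ mistakes [14]. □

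### 4.2 The Number of Mistakes

The third term of (4) is the only one that carries information about the labels of $B_t$. A query detects it only by naming a large set that avoids $B_t^-$ or $B_t^+$. This is unlikely until the block is almost over.

**Theorem 2.** Let $0<\eta<\frac12$, and let $T,Q\ge2$ be integers. Put
$$g=\lceil2T\ln(4Q/\eta)\rceil,\qquad m=\lceil g/\eta\rceil,\qquad n=mT.$$
Consider any randomized algorithm that knows $V$ and the budget $c$, and accesses the graph only through at most $Q$ queries. There are a graph as in Lemma 7, a labeling $f\in H(c)$ and an order such that $\mathrm{OPT}(c)\le8m$, while the algorithm makes at least $(\frac12-\eta)n$ expected mistakes.

*Proof.* Choose the order and $f$ uniformly and independently, and build the graph of Lemma 7. The budget $c$ of Lemma 8 does not depend on these choices.

Fix a round $i$ in block $t$ that is followed by at least $g$ more rounds of that block. Condition on $v_1,\dots,v_i$, on the labels of $v_1,\dots,v_{i-1}$, and on the algorithm's random choices. Define $\tilde F$ like $F$, but delete the third term of (4) at level $t$ for both signs. Then $\tilde F$ is determined by the conditioning, since it involves only the earlier blocks and their labels.

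The deleted term can be smaller than both others only if $|S\cap R_t|>r$ and $S\cap B_t^\mp=\emptyset$. So $F(S)\ne\tilde F(S)$ requires one of the following:

- $|S\cap R_t|>r$ and $S\cap B_t^-=\emptyset$;
- $|R_t\setminus S|>r$ and $B_t^+\subseteq S$.

Fix $S$ with $|S\cap R_t|>r=2m$, and expose $v_{i+1},\dots,v_{i+g}$ and their labels one at a time. At each step, at least $m$ vertices of $S\cap R_t$ are still unexposed. The next vertex is therefore a negative member of $S$ with probability at least $m/(2n)=1/(2T)$. Hence the first case has probability at most $e^{-g/(2T)}$. The second case is symmetric. For every fixed $S$ we get
$$\Pr[F(S)\ne\tilde F(S)]\le2e^{-g/(2T)}\le\frac{\eta}{2Q}.$$

Now simulate the algorithm from the beginning up to its prediction in round $i$, answering all queries with $\tilde F$. If it does not produce this prediction within $Q$ queries, let the prediction be $1$. The simulated queries and prediction are determined by the conditioning. The label of $v_i$ is still uniform, so this prediction is wrong with probability $\frac12$.

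With probability at least $1-\eta/2$, the functions $F$ and $\tilde F$ agree on all simulated queries, and then the real run is identical to the simulation. So the real algorithm errs in round $i$ with probability at least $(1-\eta)/2$.

There are $T(m-g)\ge(1-\eta)n$ such rounds. The expected number of mistakes is at least $(1-\eta)^2n/2\ge(\frac12-\eta)n$. Some fixed order and labeling achieve at least this average. □

For fixed $\eta$ we have $m=\Theta(\sqrt{n\log Q})$, so the number of mistakes is $\Omega(m^2/\log Q)$. If the algorithm makes at most $n^C$ queries for an integer constant $C$, we may take $Q=T^{3C}$ with $T$ large. Then $\mathrm{OPT}=O(\sqrt{n\log n})$, and the algorithm is worse than optimal by a factor of $\Omega(\sqrt{n/\log n})$.

Since $\mathrm{OPT}(F(f))\le\mathrm{OPT}(c)$, no algorithm with polynomially many queries can replace the exponent $5$ in Theorem 1 by a constant below $2$, whatever the power of $\log n$.

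## 5 Conclusion

For binary labels and any submodular cost, an offline algorithm yields an efficient randomized online algorithm. Against an oblivious adversary, its expected number of mistakes is polynomial in the optimum and in $\log n$. A polynomial loss is also necessary for black-box algorithms, already for minimum cuts in partially labeled graphs with hidden vertices.

We have not determined the best exponent, which lies between $2$ and $5$. Our lower bound also relies on large weights and on the algorithm not seeing the edges. It leaves open whether an efficient algorithm that reads the partially labeled graph can avoid the polynomial loss.
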